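# On the Sample Complexity of Multicalibration Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration gradient boosting repeatedly refits a model on one training set, with its own prediction as an input feature. For $p$ Lipschitz weak learners and $n$ samples, Haimovich et al. (2026) bounded its population error by $\tilde O((p/n)^{1/6})$ and left open whether the exponent is tight. We prove that it is. For step size $\eta$, we construct instances on which **every** iterate has error $\Omega((p/(\eta n\log n))^{1/6})$, matching their analysis in $n$, $p$ and $\eta$ up to logarithms. Error $\alpha$ therefore costs $\tilde\Omega(p/(\eta\alpha^6))$ samples under any stopping rule, and shrinkage lowers the effective sample size from $n$ to $\eta n$. The bound covers the log-loss and the squared loss. It holds with high probability for labels in $\{0,\frac12,1\}$, and with probability at least $e^{-4p}$ for binary labels. We then show that the same update, with a fresh batch in each round and a random stopping round, attains $\tilde O((p/(\eta n))^{1/2})$, which is optimal in $n$.

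## 1 Introduction

A predictor is multicalibrated if its residuals are uncorrelated with a family of tests, each of which may look at both the features and the prediction (Hébert-Johnson et al., 2018). Multicalibration gradient boosting pursues this goal by fitting boosted models that take the current prediction as an extra feature (Jin et al., 2025; Tax et al., 2026). Its multi-round version, MCGrad, is used in production.

Haimovich, Linder, Perini, Tax and Vojnović (2026) proved that its best training error over $T$ rounds is $O(1/\sqrt T)$. Their population guarantee is much weaker: it asks for about $\alpha^{-6}$ samples to reach error $\alpha$, where other algorithms need about $\alpha^{-2}$.

**Fixed versus Fed-Back Features.** If the weak learners ignore the prediction, all iterates lie in one $p$-dimensional affine space, whatever the step size and the number of rounds. With feedback, the predictor is a composition of depth $T$, and the covering argument of Haimovich et al. charges it about $p\eta T^2$ bits.

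This charge looks excessive. The algorithm chooses only $pT$ numbers, all by convex minimization, and its total squared movement is bounded by the initial loss. Moreover, at a fixed boosting time $\eta T$, the charge diverges as $\eta\to0$, although small steps are usually regarded as a regularizer. Is the exponent $1/6$ an artifact of the proof? Can validation or shrinkage improve it?

We show that the answer to both questions is no. The algorithm can memorize nearly $p\eta T^2$ bits of its training set, and it can finish doing so before its training error has become small (Section 4). We also show how to avoid this cost without changing the form of the update (Section 5).

| Training and output | Worst-case population error |
|---|---|
| One reused sample, best round in hindsight | $\tilde\Theta\big((p/(\eta n))^{1/6}\big)$ |
| Fresh batch in each round, random round | $\tilde O\big((p/(\eta n))^{1/2}\big)$ |

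## 2 Related Work

**Sample Complexity of Multicalibration.** Collina et al. (2026) proved that the minimax sample complexity is $\tilde\Theta(\alpha^{-3})$ when the error is summed over prediction values. For a finite family of bounded tests, which is our setting, Noarov and Roth (2026) obtain deterministic predictors with an $\alpha^{-2}$ dependence through online learning. Our lower bound thus separates the boosting algorithm from the minimax rate. The novelty of our upper bound is that boosting itself attains the optimal exponent.

**Multicalibration via Gradient Boosting.** The closest work is Haimovich et al. (2026). Ye and Li (2026) study limits and stopping rules for a general boosting scheme. Globus-Harris and Livni Navon (2026) bound the sample complexity of feature-augmented boosting through the arithmetic complexity of the weak learners, and give an example showing why such a restriction is needed. We know of no earlier rate lower bound specific to this algorithm.

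**Overfitting by Iterative Methods.** Amir, Koren and Livni (2021) separated full-batch from one-pass gradient descent in stochastic convex optimization. Our results give an analogous separation for boosting. Extracting a sample from high-precision averages is a known device (Dwork et al., 2015; Abbe et al., 2021). So is extracting bits from real parameters to gain capacity with depth (Koiran and Sontag, 1997; Bartlett et al., 2019). For the benefits of shrinkage with fixed features, see Zhang and Yu (2005) and Telgarsky (2013).

## 3 Preliminaries and Problem Setup

**Multicalibration and Notation.** The points $(x_i,y_i)_{i\le n}$ are i.i.d., with labels in $[0,1]$. The loss satisfies $\partial_uL(y,u)=\phi(u)-y$, and we consider two cases:

- the log-loss, where $\phi$ is the sigmoid;
- the squared loss $2(y-\phi(u))^2$, where $\phi(u)=\frac12+\frac u4$. This affine reparametrization only changes constants.

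Let $V(f)=\sum_iL(y_i,f(x_i))$, and let $b(x,u)\in\mathbb R^p$ be the vector of weak learners. The population multicalibration error is
$$\mathcal E(f)=\mathbb E\big[b(x,f(x))\,(y-\phi(f(x)))\big].$$

**The Algorithm.** We study Algorithm 1 of Haimovich et al. with an exact oracle and no rescaling. Round $t$ computes
$$\theta_t=\arg\min_\theta V\big(f_t+\theta^\top b(\cdot,f_t)\big),\qquad h_t=\theta_t^\top b(\cdot,f_t),\qquad f_{t+1}=f_t+\eta h_t.\tag{1}$$
We write $\tilde f_t=f_t+h_t$ and $\bar\eta=1-\eta$, so that $f_{t+1}=\bar\eta f_t+\eta\tilde f_t$.

**Assumptions.** We keep their assumptions and labels. Their smoothness assumption (A1) holds automatically.

- **(G1)** $f_0$ does not depend on the sample.
- **(G2)** $\|b(x,u)\|_2\le B_2$, and $b(x,\cdot)$ is $L_b$-Lipschitz.
- **(G3)** $\|\theta_t\|_2\le B_\theta$ for all $t$.
- **(A2)** $V$ is $m$-strongly convex on each segment $[f_t,\tilde f_t]$.

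**Theorem 3.1 (Haimovich et al., 2026, Theorem 5.1).** *Consider the log-loss with binary labels, $n\ge16$ and $\eta\le2m$. Under (G1)–(G2), with probability at least $1-\delta$, if (G3) and (A2) hold then*
$$\min_{t<T}\|\mathcal E(f_t)\|_2\le C\left(\sqrt{\frac{V(f_0)}{n\eta T}}+\sqrt{\frac\Lambda n}+\frac\Lambda n\right),\qquad \Lambda=\log\frac1\delta+pT\log(nT)+p\eta T^2,$$
*where $C$ depends only on $B_2,L_b,B_\theta,m$.*

We have simplified their statement using $\log(1+\eta B_\theta L_b)\le\eta B_\theta L_b$. Their proof needs only $|y-\phi|\le1$ and $L\ge0$ from the labels, so it also covers $y\in[0,1]$. When $V(f_0)=O(n)$ and $\log(1/\delta)=O(p\log n)$, the choice $\eta T\asymp(\eta n/p)^{1/3}$ gives $\tilde O((p/(\eta n))^{1/6})$.

## 4 Main Results

**Proof Techniques and What Is New.** A capacity lower bound may choose the parameters of a network freely. Here every coefficient is dictated by loss minimization on a random sample, and for small $\eta$ every round is an increasing map of the prediction. The new ingredients are a way to make the algorithm encode, decode and erase a high-precision message under these constraints, and an oscillator that converts a slow decrease of the loss into exponential amplification.

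### 4.1 A Lower Bound at Every Round

**Theorem 4.1 (Lower Bound).** *There are absolute positive constants $c,n_0,B_2,L_b,B_\theta,m$ with the following property. Fix either loss, and let*
$$n\ge n_0,\qquad p\ge8,\qquad \frac{p\log^2n}{n}\le\eta\le\frac12 .$$
*There exist a distribution on a finite domain, an initial predictor with $|f_0|\le1$, and $p$ weak learners satisfying (G1)–(G2), such that with probability at least $P$, all minimizers in (1) exist and are unique, (G3) and (A2) hold in every round, and*
$$\inf_{t\ge0}\|\mathcal E(f_t)\|_2\ \ge\ c\left(\frac{p}{\eta\,n\log n}\right)^{1/6}.$$
*One can take (a) labels in $\{0,\frac12,1\}$ and $P=1-1/n$, or (b) binary labels and $P=e^{-4p}$.*

Since the infimum is over all rounds, the theorem applies to every stopping rule, including one with unlimited validation data.

*Proof outline.* Let $\tau=(\eta n\log n/p)^{1/3}$, so that the target error is $\tau^{-1/2}$.

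1. *Stalling.* Two weak learners keep two predictions oscillating with amplitude about $\tau^{-1/2}$. This keeps the error large for about $\tau/\eta$ rounds.
2. *Memorizing.* Meanwhile, part of the domain is divided into about $n/\tau$ cells with fair-coin labels. Every three rounds, each of about $p/2$ coefficients encodes the label sums of $\tau/\log n$ new cells. Each cell keeps only the sign of its own sum, as a displacement of size $e^{-O(\tau)}$.
3. *Amplifying.* A second oscillator enlarges the positive displacements to constant size before the stalling ends.
4. *Testing.* One weak learner then selects exactly the cells with a positive label sum. Its empirical and population errors differ by about $\tau^{-1/2}$. The algorithm keeps the former near zero, so the latter stays large forever.

The full proof is in Appendix A.

### 4.2 Consequences

**Corollary 4.2 (The Exponent $1/6$ Is Tight).** *For the log-loss, in the range of Theorem 4.1 and with $\eta\le2m$, the rate $\tilde O((p/(\eta n))^{1/6})$ cannot be improved by more than logarithmic factors. This holds for $\delta\in[1/n,1/2]$ with labels in $[0,1]$, and for $\delta=e^{-5p}$ with binary labels.*

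This follows by comparing Theorems 3.1 and 4.1. In particular, guaranteeing error $\alpha$ requires $n\log n=\Omega(p/(\eta\alpha^6))$.

**Corollary 4.3 (Small Steps Can Be Exponentially Costly).** *For $p=8$ and $\eta=8(\log^2n)/n$, every iterate on the instance of Theorem 4.1(a) has error at least $c/\sqrt{\log n}$, with probability at least $1-1/n$.*

Hence no polynomial rate holds uniformly over step sizes. In this corollary, all scales in the construction are inverse polynomial in $n$.

## 5 One Pass and Random Stopping

Split the sample into $T$ batches of size $n/T$. In round $t$, perform (1) on batch $t$ alone, minimizing over $\|\theta\|_2\le B_\theta$. This constraint enforces (G3), and it changes nothing if (G3) already holds.

To predict, draw $t$ uniformly from $\{0,\dots,T-1\}$ and output $f_t(x)$. This randomized predictor $\bar f$ has error $\mathcal E(\bar f)=\frac1T\sum_{t<T}\mathcal E(f_t)$.

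**Theorem 5.1 (One-Pass Rate).** *Consider the log-loss with $\eta\in(0,1]$, and let $\Lambda_1=p\log(3n)+\log(1/\delta)$. Under (G1)–(G2), with probability at least $1-\delta$, if (A2) holds on each batch then*
$$\|\mathcal E(\bar f)\|_2\le C\left(\frac{1+\mathbb E\,L(y,f_0(x))}{\eta T}+\frac{T\Lambda_1}{n}\right),$$
*where $C$ depends only on $B_2,L_b,B_\theta,m$. If the initial loss is bounded and $\eta n\ge\Lambda_1$, then $T\asymp\sqrt{n/(\eta\Lambda_1)}$ gives error $O(\sqrt{\Lambda_1/(\eta n)})$.*

*Proof idea.* Up to terms quadratic in $h_t$ and sampling error, $\eta\,\mathcal E(f_t)$ is the increment of a bounded function of $f_t$. These increments telescope, and the loss decrease pays for the quadratic terms (Appendix B). This resembles the telescoping of gradients in Angelopoulos, Jordan and Tibshirani (2025).

The exponent $1/2$ is optimal, since the case $b\equiv1$ contains mean estimation.

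The separation also holds on a single instance. Multiply the weak learners of Theorem 4.1 by a compactly supported Lipschitz cutoff in $u$ that equals one on the bounded range visited by the algorithm. This preserves the lower bound and makes (A2) automatic in Theorem 5.1.

## 6 Conclusion

We have determined the worst-case population rate of multicalibration gradient boosting with Lipschitz weak learners. The standard algorithm needs about $\alpha^{-6}$ samples, while one pass with random stopping needs about $\alpha^{-2}$.

**Limitations and Future Work.** The hard instance depends on $(n,p,\eta)$, and its weak learners are purpose-built. For constant $\eta$ it uses exponentially small scales, so it concerns exact arithmetic. We do not claim that typical tree ensembles behave this way. For binary labels, the probability in Theorem 4.1 is independent of $n$ but small, and a high-probability version remains open. Finally, the predictor in Theorem 5.1 is randomized.

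## Appendix A: Proof of Theorem 4.1

### A.1 The Instance

*Overview.* Two oscillators, called *motors*, do the stalling and the amplifying. A *clock* schedules the memorization, which takes place in $q$ parallel *channels*. We call the points of the domain *sites*.

**Parameters.** Set
$$\tau=\Big(\frac{\eta n\log n}p\Big)^{1/3}\ge\log n,\quad q=\lfloor p/2\rfloor-3,\quad J=\lceil\tau/\eta\rceil,\quad k=\lceil\tau/\log n\rceil,\quad d=qJk\asymp n/\tau .$$
We choose absolute constants in this order: $\gamma$ small, $C_1$ large, $c_1$ small, and $n_0$ large. Put
$$\kappa=\gamma^3,\qquad u_*=\kappa/10^4,\qquad\rho=e^{-C_1\tau},\qquad\varepsilon=c_1/\sqrt\tau,\qquad\zeta=\sqrt{(\log n)/n}.$$
Then $\varepsilon=o(1)$ and $\zeta=o(\varepsilon^2)$. Let $t_0$ be the least integer with $\bar\eta^{t_0}\le\rho^{10}$, and define
$$T_l=t_0+3l\quad(0\le l<J),\qquad t_1=t_0+3J,\qquad t_2=\lfloor1/(400\eta\varepsilon^2)\rfloor .$$
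Since $t_1=O(C_1\tau/\eta)$, a small $c_1$ ensures $t_0+t_1\le t_2/2$.

**Conventions.** The constants $C,c$ and those in $O(\cdot)$ are independent of $\gamma,C_1,c_1$ and $t$. The notation $O^*(\cdot)$ hides a factor $e^{C\tau}$. It therefore absorbs fixed powers of $n^k$, $1/\eta$, $\bar\eta^{-J}$ and $t_2\le n^2$. We take $C_1$ so large that each term $O^*(\rho^{1/4})$ below is at most $1/n$. The function $\operatorname{sat}$ clips to $[-1,1]$, coordinatewise.

**Sites.**

- Each motor has two *rotors* and a *battery*, with Bernoulli labels of means $\frac12-\frac\beta4$ and $\frac34$ respectively. The *stalling* motor has parameters $(\beta,\psi)=(\gamma,\varepsilon/\gamma)$. The *driving* motor has $(\beta,\psi)=(\varepsilon/\gamma,\gamma)$.
- One *test site* has fair binary labels. It and the six motor sites are called *heavy*, and each has mass $1/10$.
- Each channel has $Jk$ *cells* $(l,j)$, with block $0\le l<J$ and position $1\le j\le k$. Each cell has mass $1/(10d)$ and fair binary labels.
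- Each channel has a *probe*, with mass $1/(20q)$ and label $1$.
- There are $2q+1$ *anchors*. In case (a), each has label $\frac12$ and mass $1/(60q)$. In case (b), each has fair binary labels and mass $2/n$.
- An idle site with fair binary labels takes the remaining mass, which is at least $1/10$.

Weak learners vanish wherever no value is specified.

**Motor and Test Learners.** Let
$$K=\begin{pmatrix}2&-2\\2&2\end{pmatrix},\qquad g(u)=\frac1{3-4\phi(\frac12\operatorname{sat}(2u))},\qquad\chi(u)=\min\{u_+/\varepsilon^2,1\}.$$
Each motor has two learners. Learner $j$ equals $\mathbf 1\{i=j\}-\psi K_{ji}\operatorname{sat}(u/\varepsilon)$ at rotor $i$, and $\beta g(u)$ at the battery. Both driving learners also equal $\kappa\beta\chi(u)$ at every cell.

The driving learners enter the class multiplied by $\varepsilon$. Scaling a learner does not change the iterates, so we ignore this factor until Appendix A.7.

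The *test learner* equals $1$ at the test site and $\min\{u_+,u_*\}$ at every cell.

**Memorizing Learners.** Define
$$\omega_t=\min\{1,\bar\eta^{\,t-t_0}\},\qquad P_t=-\rho^{28}\eta\sum_{t'\ge t}\omega_{t'}.$$
The sequence $P_t$ increases to $0$. For $t\le t_1$, both $|P_t|$ and $P_{t+1}-P_t$ are at least $e^{-C\tau}\rho^{28}$.

Let $\mathcal Q$ be the set of fractions $i/j$ with $|i|\le n^2$ and $1\le j\le n^2$. Distinct elements differ by at least $n^{-4}$. By considering the first differing coordinate, the sums $\sum_{j\le k}n^{-7j}\alpha_j$ for distinct $\alpha\in\mathcal Q^k$ differ by at least $n^{-7k-4}/2$.

Given points more than $4r$ apart, with assigned values in $[-2,2]$, their *table at resolution $r$* is the following $(2/r)$-Lipschitz function. It takes each assigned value within distance $r$ of its point, vanishes at distance at least $2r$ from all the points, and is linear in between. We use three kinds of function.

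- The *gate* $G_l$ is the table at resolution $\rho^{29}$ with values $1,-2\bar\eta,\bar\eta^2$ at $P_{T_l},P_{T_l+1},P_{T_l+2}$.
- The *decoder* $D_{l,j}$ is the table at resolution $\rho^{35}$ on the points
$$P_{T_l+2}+4\eta^2\rho^{34}\sum_{i\le k}n^{-7i}\alpha_i,\qquad\alpha\in\mathcal Q^k.\tag{2}$$
Its value is $1$ if $\alpha_j>0$ and $-1$ otherwise.
- $Z(u)=\sum_{\alpha\in\mathcal Q}Z_0(u-2\rho^{24}\alpha)$. Here $Z_0$ is odd, is the identity on $[2\rho^{31},\rho^{30}]$, vanishes on $[0,\rho^{31}]\cup[2\rho^{30},\infty)$, and is linear in between. The summands have disjoint supports, so $Z$ is 2-Lipschitz and $|Z|\le\rho^{30}$.

There is one clock, acting on all cells. Each channel has a *reader* and a *writer*, acting only on that channel. Each of these $2q+1$ learners has its own anchor.

| Learner | At its anchor | At the probe | At cell $(l,j)$ |
|---|---|---|---|
| clock | $\max\{\bar\eta^{t_0},\lvert\operatorname{sat}u\rvert\}$ | $0$ | $\rho^{28}+\rho^{35}D_{l,j}(u)$ |
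| reader | $\rho^{11}$ | $\rho^{23}$ | $\rho^{29}n^{-7j}G_l(u)$ |
| writer | $\rho^{14}$ | $Z(u)$ | $\rho^{32}$ |

This makes $2q+6$ learners. If $p$ is odd, add the indicator of the idle site, which interacts with nothing else.

Finally, $f_0$ equals $\varepsilon$ at the first rotor of each motor, $-1$ at the clock's anchor, $P_0$ at the cells, and $0$ elsewhere.

### A.2 The Sample and Basic Estimates

*Overview.* We isolate the only probabilistic step. The rest of the proof is deterministic.

Let $N_x$ be the number of sample points at site $x$, and let $R_x=\sum_{i:x_i=x}(2y_i-1)$.

**Lemma A.1.** *With probability at least $P$, the following hold.*

1. *At the heavy and idle sites, empirical frequencies and label means are within $O(\zeta)$ of their population values.*
2. *Every probe and anchor is sampled, and every anchor has empirical label mean exactly $\frac12$.*
3. *Summing over cells, $\sum_x(R_x)_+\ge\sqrt{nd}/20$ and $\sum_x|N_x-\frac n{10d}|\le\sqrt{nd}$.*

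*Proof.* Consider case (a). Item 1 follows from Hoeffding's inequality, and item 2 from $n/q\ge\log^2n$.

For item 3, put $v=n/(10d)\ge1$. The variable $R_x$ is symmetric, with $\mathbb ER_x^2=v$ and $\mathbb ER_x^4\le4v^2$. Hölder's inequality gives $\mathbb E(R_x)_+\ge\sqrt v/4$. Also $\mathbb E|N_x-v|\le\sqrt v$. By bounded differences, item 3 fails with probability at most $2e^{-cd}$.

In case (b), let $r=4q+2\le2p-10$. Every anchor is sampled exactly once with each label with probability
$$\frac{n!}{(n-r)!\,n^r}\Big(1-\frac rn\Big)^{n-r}\ge\Big(1-\frac rn\Big)^n\ge e^{-2r}.$$
Given this event, the remaining points are i.i.d. on the other sites, with unchanged expected counts. The preceding argument then applies. ∎

Fix such a sample. Restricted to the rotors, the test site and the anchors (and the idle site if $p$ is odd), the matrix of weak learners is block diagonal and invertible. These sites have label means in $(0,1)$. Hence the objective in (1) is strictly convex and coercive, and its unique minimizer satisfies
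$$\sum_ib(x_i,f_t(x_i))\,\big(y_i-\phi(\tilde f_t(x_i))\big)=0.\tag{3}$$
By convexity, $V(f_t)-V(f_{t+1})\ge\eta(V(f_t)-V(\tilde f_t))\ge0$. We record three consequences, where $x$ is any heavy site:
$$\sum_i|y_i-\phi(\tilde f_t(x_i))|\le n,\qquad |f_t(x)|,|\tilde f_t(x)|\le C,\qquad\sum_t\eta\,h_t(x)^2\le C.\tag{4}$$
The first is immediate for the log-loss. For the squared loss it follows from $V(\tilde f_t)\le V(f_0)$ and Cauchy–Schwarz. The second follows from $V(f_0)=O(n)$. For the third, (3) expresses $V(f_t)-V(\tilde f_t)$ as a sum of Bregman divergences, to which $x$ contributes at least $cn\,h_t(x)^2$.

### A.3 The Motors

*Overview.* After rescaling, the rotors follow the field $K\operatorname{sat}(z)-z$, a classical two-neuron oscillator (Zou and Nossek, 1991). The oscillation moves the battery at an average speed of order $\eta\varepsilon^2$ per round.

Fix a motor. Let $v_t\in\mathbb R^2$ and $a_t$ be the values of $f_t$ at its rotors and battery. Here and below, tildes denote the corresponding values of $\tilde f_t$. Let $\vartheta_t\in\mathbb R^2$ be the motor's coefficients, and set
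$$z_t=v_t/\varepsilon,\qquad s_t=\operatorname{sat}(z_t),\qquad\Theta_t=\eta\beta\sum_{t'<t}\mathbf 1^\top\vartheta_{t'},\qquad A(a)=\int_0^a\frac{du}{g(u)}.$$
The matrix $M_t$ of its learners on its rotors satisfies
$$M_t=I+O(\psi),\qquad M_t^\top\mathbf 1=\mathbf 1-\psi Ks_t,\qquad\tilde v_t-v_t=M_t\vartheta_t.$$

**Lemma A.2.**

1. *For all $t$, we have $v_t,\vartheta_t=O(\beta)$ and $\Theta_t=A(a_t)+O(\beta^2)$.*
2. *For $t'\le t\le t_2$, we have $|a_t|\le\frac12$, $\vartheta_t=O(\varepsilon)$, and $\Theta_t-\Theta_{t'}\ge\frac12\eta\varepsilon^2(t-t')-O(\beta\varepsilon)$.*
3. *For $t\le t_2$, we have $\|\mathcal E(f_t)\|_2\ge\varepsilon/50$.*

*Proof.* Write $\Phi(u)=4\phi(u)-2=u+O(|u|^3)$. Multiplying the motor's two equations in (3) by $40/n$ gives
$$M_t^\top\big(\beta\mathbf 1+\Phi(\tilde v_t)\big)=\beta g(a_t)\big(3-4\phi(\tilde a_t)\big)\mathbf 1+O(\gamma^2\varepsilon).\tag{5}$$
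The error term covers the sampling error $O(\zeta)$ and, for the driving motor, the cells' contribution $O(\kappa\beta)$.

**Item 1.** By (4), the right side of (5) is $O(\beta)$, and $\|\tilde v_t\|\le C\|\Phi(\tilde v_t)\|$. Thus $\tilde v_t$ is $O(\beta)$, and so are $v_t$ and $\vartheta_t$.

Next, $a_{t+1}-a_t=g(a_t)(\Theta_{t+1}-\Theta_t)$, and $1/g$ is Lipschitz with values in $[\frac12,\frac32]$. Taylor's formula and (4) give
$$|A(a_t)-\Theta_t|\le C\sum_{t'}(\Theta_{t'+1}-\Theta_{t'})^2=O(\beta^2).$$

**Item 2.** First observe that
$$\|K\operatorname{sat}(z)-z\|\ge1\quad\text{whenever }\|z\|\ge1.\tag{6}$$
If neither coordinate is clipped, the left side is $\sqrt5\|z\|$. Otherwise, by symmetry under quarter turns, assume $z_1\ge1$. If $z_2\ge1$, the first coordinate of the field is $-z_1\le-1$. If $z_2\le1$, the second is $2+2\operatorname{sat}(z_2)-z_2\ge1$.

We prove by induction that $|a_t|\le\frac12$ and $1\le\|z_t\|\le5$ for $t\le t_2$. Under this hypothesis, $g(a_t)(3-4\phi(a_t))=1$. Since $|\tilde a_t-a_t|=O(\beta\|\tilde v_t-v_t\|)$ and $\beta\psi=\varepsilon$, equation (5) becomes
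$$M_t^\top\Phi(\tilde v_t)=\varepsilon Ks_t+O\big(\gamma^2(\|\tilde v_t\|+\varepsilon)\big).$$
Hence $\tilde v_t=\varepsilon(Ks_t+O(\gamma))$. Equivalently,
$$z_{t+1}=z_t+\eta w_t,\qquad w_t=Ks_t-z_t+O(\gamma),\qquad\vartheta_t=\varepsilon M_t^{-1}w_t.$$
Since $\|Ks_t\|\le4$, we obtain $\|z_{t+1}\|\le5$. Moreover, $s_t^\top z_t\ge\|s_t\|^2\ge1$ and $s_t^\top Ks_t=2\|s_t\|^2$. Thus $s_t^\top z_{t+1}\ge\|s_t\|^2$, which gives $\|z_{t+1}\|\ge1$.

Using $M_t^{-\top}\mathbf 1=\mathbf 1+\psi Ks_t+O(\psi^2)$ and $Ks_t=z_t+w_t+O(\gamma)$, we find
$$\Theta_{t+1}-\Theta_t=\beta\varepsilon\,\mathbf 1^\top(z_{t+1}-z_t)+\frac{\varepsilon^2}2\big(\|z_{t+1}\|^2-\|z_t\|^2\big)+\eta\varepsilon^2\Big[\big(1-\tfrac\eta2\big)\|w_t\|^2+O(\gamma)\Big].$$
The first two terms telescope to $O(\beta\varepsilon)$. By (6), the bracket lies in $[\frac12,100]$. This proves the drift bound, and it also gives $|\Theta_{t+1}|\le\frac14+o(1)$ for $t<t_2$. As $|A(\pm\frac12)|\ge\frac38$, item 1 yields $|a_{t+1}|\le\frac12$, completing the induction.

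**Item 3.** The coordinates of $40\,\mathcal E(f_t)$ belonging to the stalling motor are
$$\beta\mathbf 1-M_t^\top(\beta\mathbf 1+\Phi(v_t))=\varepsilon\big(Ks_t-z_t+O(\gamma)\big).$$
Apply (6). ∎

From now on, $\beta$, $a_t$ and $\Theta_t$ refer to the driving motor.

### A.4 Memorization

*Overview.* The clock carries the cells along $P_t$. As a block passes its gate, the reader encodes the block's label sums in one number. The probe relays this number to the writer, which displaces the cells by it for exactly one round. During that round, each cell's decoder records one sign.

For a cell $x$, let $\Xi_t(x)$ be $f_0(x)$ plus its total displacement by the clock, reader and writer before round $t$. Call a round $t\ge t_1$ *clear* if $f_t(x)\ge P_{t_1}-\rho^{29}$ at every cell. All gates and decoders vanish in a clear round.

**Lemma A.3.**

1. *In every round, the coefficients of the clock, each reader and each writer are $\omega_t+O^*(\rho^8)$, $O^*(\rho)$ and $O^*(\rho^2)$, respectively.*
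2. *For $t\le t_1$, every cell has $f_t(x)=\Xi_t(x)=P_t+O^*(\rho^{30})$.*
3. *If $t\ge t_1$ and rounds $t_1,\dots,t-1$ are clear, then a cell $x$ in block $l$ satisfies*
$$\Xi_t(x)=P_t\pm\eta\,\omega_{T_l+2}\,\rho^{35}+O^*(\rho^{36}),\tag{7}$$
*with the plus sign exactly when $R_x>0$. The probes remain at $O^*(\rho^{24})$ up to round $t$.*

*Proof.* Fix a channel. Write $u^C_t,u^R_t,u^W_t$ for the predictions at the anchors of the clock, reader and writer, and $u^P_t$ for the prediction at the probe. Let $N_R,N_W,N_P$ be the corresponding sample counts.

Suppose a learner has value $a$ at its anchor, which is sampled $N$ times. Let $F$ be the contribution of all other sites to its equation in (3). That equation reads $Na(\phi(\tilde u)-\frac12)=F$. When $F/a$ is small,
$$\tilde u=\frac{4F}{Na}+O(|F/a|^3).\tag{8}$$
Each anchor then moves by $u_{t+1}=\bar\eta u_t+\eta\tilde u_t$, so uniform errors in $\tilde u_t$ do not accumulate.

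**Bounds in every round.** By (4) and (8),
$$\tilde u^C_t=O^*(\rho^{18}),\qquad\tilde u^R_t,u^R_t=O^*(\rho^{12}),\qquad\tilde u^W_t,u^W_t=O^*(\rho^{16}).$$
In particular, $u^C_t=-\bar\eta^t+O^*(\rho^{18})$. Dividing $\tilde u_t-u_t$ by the learner's value at its anchor proves item 1.

For $t>t_0$, the clock's value at its anchor is the constant $\bar\eta^{t_0}$, so its coefficients telescope. Using item 1 for the earlier rounds, we conclude that $f_0(x)$ plus the displacement caused by the clock's constant term $\rho^{28}$ equals
$$P_t+O^*(\rho^{36})\quad\text{for all }t.\tag{9}$$

The decoder, reader and writer move a cell by $O^*(\rho^{30})$ per round. The motor and test learners vanish at negative predictions. Item 2 follows by induction.

Consequently, up to round $t_1$, the gate of block $l$ takes its three assigned values in rounds $T_l,T_l+1,T_l+2$ and is zero otherwise. Its decoders can be nonzero only in round $T_l+2$. In the same period,
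$$u^P_t=\rho^{12}u^R_t+O^*(\rho^{32}),\qquad\tilde u^P_t=O^*(\rho^{24}),\qquad\tilde f_t(x)=O^*(\rho^{28})\ \text{ at cells}.\tag{10}$$

**The reader.** Let $\xi_l=(2/N_R)\sum_jn^{-7j}R_{(l,j)}$. By (8) and (10),
$$\tilde u^R_t=2\rho^{12}\frac{N_P}{N_R}+\rho^{18}\sum_lG_l(P_t)\,\xi_l+O^*(\rho^{36}).\tag{11}$$
Solving the recursion with the gate values $1,-2\bar\eta,\bar\eta^2$ gives
$$u^R_t=2\rho^{12}\frac{N_P}{N_R}(1-\bar\eta^t)+\rho^{18}\sigma_t+O^*(\rho^{36}),$$
where $\sigma_{T_l+1}=\eta\xi_l$, $\sigma_{T_l+2}=-\eta\bar\eta\xi_l$, and $\sigma_t=0$ otherwise.

For $t\ge t_0$, the reader's coefficient is therefore $O^*(\rho^7)$. Its total displacement of any cell is $O^*(\rho^{36})$.

**The probe and the writer.** Once $\bar\eta^t\le\rho^8$, equation (10) gives
$$u^P_t=2\rho^{24}N_P/N_R+\rho^{30}\sigma_t+O^*(\rho^{32}).$$
Here $N_P/N_R\in\mathcal Q$, and either $\sigma_t=0$ or $e^{-C\tau}\le|\sigma_t|\le\frac12$. Hence $Z(u^P_t)=\rho^{30}\sigma_t+O^*(\rho^{32})$. By (8),
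$$\tilde u^W_t=2\rho^{16}(N_P/N_W)\,\sigma_t+O^*(\rho^{18}).$$
Whatever $u^W_t$ accumulated before $\bar\eta^t\le\rho^8$ has shrunk by a factor $O(\rho^2)$ at round $t_0$. Thus, for $t_0\le t\le t_1$,
$$u^W_t=2\eta^2\rho^{16}\frac{N_P}{N_W}\sum_l\xi_l\,\mathbf 1\{t=T_l+2\}+O^*(\rho^{18}).$$

**Decoding.** The writer's total displacement of a cell is exactly $\rho^{18}u^W_t$. Together with (9), this places block $l$ in round $T_l+2$ within $O^*(\rho^{36})$ of the point (2) with
$$\alpha_j=\frac{N_PR_{(l,j)}}{N_WN_R}\in\mathcal Q.$$
The decoder therefore moves each cell $x$ of the block by $\pm\eta\,\omega_{T_l+2}\rho^{35}+O^*(\rho^{43})$, with the plus sign exactly when $R_x>0$. This proves (7) at $t=t_1$.

**Clear rounds.** Inductively, (11) continues to hold without its gate term, so $u^R_t-u^R_{t_1}=O^*(\rho^{22})$. The probe then stays within $O^*(\rho^{32})$ of $2\rho^{24}N_P/N_R$. There $Z=0$, so the writer does not move it. Hence $u^W_t=O^*(\rho^{18})$, and (9) extends (7) to all the stated rounds. ∎

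### A.5 The Empirical Error of the Test Learner

*Overview.* The cells move slowly, so the algorithm keeps this error close to zero throughout.

Let $e_t$ be the test learner's empirical error at $f_t$, let $\lambda_t$ be its coefficient, and let $S_t$ be the prediction at the test site.

**Lemma A.4.** *For all $t$, we have $e_t,\lambda_t=O(\gamma\varepsilon^2)$ and $S_t=O(u_*)$. Moreover, $h_t(x)=O(\gamma\varepsilon^2)$ at every cell.*

*Proof.* The bound on $S_t$ follows from (3) and (4). Let $H_t$ be the maximum of $|h_t(x)|$ over the cells. Since $\kappa\beta^2=\gamma\varepsilon^2$, the first items of Lemmas A.2 and A.3 give
$$H_t\le u_*|\lambda_t|+O(\gamma\varepsilon^2).$$
Let $\pi$ be the empirical frequency of the test site. By (3),
$$e_t=\pi\big(\phi(S_t+\lambda_t)-\phi(S_t)\big)+O(u_*H_t).$$
By (4), $\phi'\ge c$ on the relevant interval. As $u_*$ is small, $|\lambda_t|\le C(|e_t|+\gamma\varepsilon^2)$.

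The function $u\mapsto\min\{u_+,u_*\}(y-\phi(u))$ is $O(1)$-Lipschitz. Therefore
$$e_{t+1}=e_t-\pi\big(\phi(S_t+\eta\lambda_t)-\phi(S_t)\big)+O(\eta H_t)=(1-\eta_t)e_t+O(\eta H_t)$$
for some $\eta_t\in[c\eta,\min\{1,C\eta\}]$. It follows that
$$|e_{t+1}|\le(1-c\eta+C\eta u_*)|e_t|+C\eta\gamma\varepsilon^2.$$
Since $e_0=O(\zeta)=o(\varepsilon^2)$, the claims follow. ∎

### A.6 Amplification

*Overview.* The driving motor multiplies small positive predictions at an exponential rate. Monotonicity of the loss prevents it from undoing this later.

**Lemma A.5.** *Every round $t\ge t_1$ is clear, and all cells always have $|f_t(x)|=O(\kappa)$. For $t\ge t_2$, a cell has $f_t(x)\ge u_*$ if $R_x>0$, and $f_t(x)<0$ otherwise.*

*Proof.* We use (7) up to and including the first round that is not clear. The bounds below show that no such round exists.

If $R_x\le0$, then (7) gives $\Xi_t(x)<0$. The motor and test learners never act on this cell, so $f_t(x)=\Xi_t(x)$.

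Now fix a cell with $R_x>0$, and write $u_t=f_t(x)$. We have $\min\{u_+,u_*\}\le u_*\chi(u)$, so Lemma A.4 gives
$$u_{t+1}=u_t+\chi(u_t)\Delta_t+\Xi_{t+1}(x)-\Xi_t(x),\qquad\Delta_t=\kappa(\Theta_{t+1}-\Theta_t)+O(\kappa\gamma\eta\varepsilon^2).\tag{12}$$
For $t\le t_2$, Lemma A.2 gives $\Delta_t=O(\gamma^2\eta\varepsilon^2)$.

**Crossing zero.** Until $u_t$ first reaches $\rho^{35.5}$, and for $t\le t_2$, equation (12) implies $u_t=\Xi_t(x)+O^*(\rho^{35.5})$. At $t=t_0+t_1$, we have $|P_t|\le\rho^{38}$ and hence $\Xi_t(x)\ge e^{-C\tau}\rho^{35}$. So $u_t$ first reaches $\rho^{35.5}$ at some round $t'\le t_0+t_1\le t_2/2$.

**Growth.** By (7), $\Xi_t(x)$ decreases by at most $O^*(\rho^{36})$ in one round. While $u_t\ge\rho^{35.75}$, this decrease can be absorbed into the error term of $\Delta_t$, giving $u_{t+1}\ge u_t+\chi(u_t)\Delta_t$.

Let $X(u)=\int_{\varepsilon^2}^udv/\chi(v)$. Then $X(u)\le u$, and $X(u)=\varepsilon^2\log(u/\varepsilon^2)$ for $u\le\varepsilon^2$. Since $\chi$ is $\varepsilon^{-2}$-Lipschitz,
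$$X(u_{t+1})-X(u_t)\ge\Delta_t-C\Delta_t^2/\varepsilon^2\ge\kappa(\Theta_{t+1}-\Theta_t)-C\kappa\gamma\eta\varepsilon^2.$$
Summing and applying Lemma A.2, we obtain for $t'\le t\le t_2$
$$X(u_t)\ge X(\rho^{35.5})+\tfrac14\kappa\eta\varepsilon^2(t-t')-\varepsilon^2.$$
In particular $u_t\ge\rho^{35.5}/e$, so the condition $u_t\ge\rho^{35.75}$ persists. For small $c_1$,
$$u_{t_2}\ge\kappa/4000-36C_1c_1^2-\varepsilon^2\ge2u_*.$$

**Persistence.** Above $u_*$, every learner at a cell is constant in $u$. Over any stretch of rounds from $t''$ to $t-1$ spent there, the updates telescope:
$$u_t-u_{t''}=\kappa(\Theta_t-\Theta_{t''})+u_*(S_t-S_{t''})+O^*(\rho^{28})=\kappa(\Theta_t-\Theta_{t''})+O(\kappa^2).\tag{13}$$
Since $\Theta_t=O(1)$ and single steps are $o(1)$, this proves $|u_t|=O(\kappa)$.

The stalling motor and the idle site share no learner with the other sites. The total loss of those other sites is therefore non-increasing. From round $t_2$ on, all of them except the driving battery have predictions $O(\kappa)$. Hence the battery's average loss can rise by at most $O(\kappa)$ after round $t_2$.

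That loss has slope at most $-1/10$ on $(-\infty,\frac12]$, and $a_{t_2}\le\frac12$. It follows that $a_t\ge a_{t_2}-O(\kappa)$, and Lemma A.2 gives $\Theta_t\ge\Theta_{t_2}-O(\kappa)$. By (13) and induction, $u_t\ge2u_*-O(\kappa^2)\ge u_*$ for all $t\ge t_2$. ∎

### A.7 Completing the Proof

**The Error.** For $t\le t_2$, Lemma A.2 gives $\|\mathcal E(f_t)\|_2\ge c_1/(50\sqrt\tau)$.

For $t\ge t_2$, let $\mathcal E_{\rm test}(f_t)$ be the test learner's population error. By Lemmas A.5 and A.1,
$$\begin{aligned}
e_t-\mathcal E_{\rm test}(f_t)&=u_*\sum_{\text{cells }x:\,R_x>0}\left[\frac{R_x}{2n}+\Big(\frac{N_x}n-\frac1{10d}\Big)\Big(\frac12-\phi(f_t(x))\Big)\right]+O(\zeta)\\
&\ge u_*\Big(\frac1{40}-O(\kappa)\Big)\sqrt{\frac dn}-O(\zeta).
\end{aligned}$$
Now $d/n\asymp1/\tau$, whereas $e_t$ and $\zeta$ are $O(1/\tau)$. Thus $|\mathcal E_{\rm test}(f_t)|\ge c\kappa/\sqrt\tau$. Since $\tau^{-1/2}=(p/(\eta n\log n))^{1/6}$, the lower bound holds in every round.

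**The Assumptions.** Restore the factor $\varepsilon$ on the driving learners.

- *(G1).* The initial predictor is deterministic.
- *(G2).* At most six learners are nonzero at any site. Each is $O(1)$ in magnitude and $O(1/\gamma)$-Lipschitz.
- *(G3).* The driving coefficients are $\vartheta_t/\varepsilon=O(1/\gamma)$. The stalling, clock, test and idle coefficients are $O(1)$. The reader and writer coefficients have total norm $O^*(\rho)$.
- *(A2).* By (4) and Lemmas A.3–A.5, all values of $f_t$ and $\tilde f_t$ are bounded by an absolute constant. ∎

## Appendix B: Proof of Theorem 5.1

*Overview.* We bound the average squared step by the decrease of the population loss, and then telescope the errors. Constants here may depend on $B_2,L_b,B_\theta,m$.

Let $\nu=T\Lambda_1/n$. Write $\widehat{\mathbb E}_t$ for the average over batch $t$, and $\mathcal L$ for the population loss. Abbreviate $b_t=b(x,f_t(x))$.

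**Concentration.** Condition on the batches before $t$, which fixes $f_t$. For $\|\theta\|_2\le B_\theta$ and $\|v\|_2\le1$, put $h=\theta^\top b_t$ and consider the functions
$$h^2,\qquad L(y,f_t+h)-L(y,f_t),\qquad v^\top b_t\,\big(\phi(f_t+h)-\phi(f_t)\big).$$
Each is bounded in absolute value by $C|h|$ and is $C$-Lipschitz in $(\theta,v)$. Apply Bernstein's inequality on a $1/n$-net of these parameters, and take a union bound over the rounds. With probability at least $1-\delta/2$, every such function $a$ satisfies
$$|(\widehat{\mathbb E}_t-\mathbb E)a|\le C\sqrt{\nu\,\mathbb Eh^2}+C\nu.\tag{14}$$

**Descent.** Optimality over the ball gives
$$\widehat{\mathbb E}_t\big[b_t(y-\phi(\tilde f_t))\big]=\mu_t\theta_t,\tag{15}$$
where $\mu_t\ge0$, and $\mu_t=0$ unless $\|\theta_t\|_2=B_\theta$. By (A2), the full step lowers the average loss on the batch by at least $\mu_tB_\theta^2+\frac m2\widehat{\mathbb E}_th_t^2$. Applying (14) to the first two functions yields
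$$\mathcal L(f_t)-\mathcal L(\tilde f_t)\ge c(\mu_t+\mathbb Eh_t^2)-C\nu.$$
By convexity, $\mathcal L(f_t)-\mathcal L(f_{t+1})$ is at least $\eta$ times the left side. Summing over rounds,
$$\frac1T\sum_{t<T}(\mu_t+\mathbb Eh_t^2)\le C\Big(\frac{\mathcal L(f_0)}{\eta T}+\nu\Big).\tag{16}$$

**Telescoping.** Define $\Psi(x,u)=\int_0^ub(x,u')\phi'(u')\,du'$. Then $\|\Psi\|_2\le B_2$, and $\partial_u\Psi$ is $C$-Lipschitz. Taylor's formula gives
$$b_t\big(\phi(\tilde f_t)-\phi(f_t)\big)=\frac{\Psi(x,f_{t+1})-\Psi(x,f_t)}{\eta}+O(h_t^2).$$
Let $\widehat{\mathcal E}_t=\widehat{\mathbb E}_t[b_t(y-\phi(f_t))]$. Combining (15) with (14) for the third function, we obtain, in Euclidean norm,
$$\widehat{\mathcal E}_t=\frac1\eta\,\mathbb E\big[\Psi(x,f_{t+1})-\Psi(x,f_t)\big]+O(\mu_t+\mathbb Eh_t^2+\nu).$$
Averaging and using (16),
$$\Big\|\frac1T\sum_{t<T}\widehat{\mathcal E}_t\Big\|_2\le C\Big(\frac{1+\mathcal L(f_0)}{\eta T}+\nu\Big).$$

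**Passing to the Population.** Since $f_t$ depends only on earlier batches, $\frac1T\sum_t(\widehat{\mathcal E}_t-\mathcal E(f_t))$ is an average of $n$ martingale differences of norm at most $2B_2$. Apply Azuma's inequality on a $\frac12$-net of the unit sphere. With probability at least $1-\delta/2$, the norm of this average is at most
$$C\sqrt{\Lambda_1/n}\le C(1/T+\nu).$$
Adding the two bounds proves the theorem. ∎
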